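# Products of Random Constant-Rate Reed–Solomon Codes Have Zero Overhead under Random Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical and product codes distribute a matrix multiplication over $n_1n_2$ workers using only $n_1+n_2$ coded blocks. With their usual decoders, they wait for a constant factor more workers than polynomial codes do. We show that this loss comes from the decoder. Take the product of an $(n_1,k_1)$ and an $(n_2,k_2)$ Reed–Solomon code with random evaluation points, over the reals or a finite field of sufficiently large polynomial size. Assume that both rates are bounded away from $0$ and $1$, and that each length exceeds a fixed power of the logarithm of the other. If the workers finish in uniformly random order, then with probability tending to one the first $k_1k_2$ results already determine the output. This is exactly the information-theoretic minimum. After a precomputation that depends on the straggler pattern, decoding takes $O(k_1k_2^2+k_2k_1^2)$ operations per codeword, the same order as schoolbook row–column decoding.

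## I. Introduction

Coded computation protects a distributed job against slow workers by giving them redundant tasks [1]. Suppose that the two factors of a matrix product are cut into $k_1$ and $k_2$ blocks, and that every worker multiplies one coded block of each. The master then needs at least $k_1k_2$ results. Polynomial codes [2] meet this bound, but they prepare a separate pair of coded blocks for every worker.

Product codes [3] place the workers in an $n_1\times n_2$ grid and prepare one coded block per row and one per column. Park, Lee, Sohn, Suh and Moon [4] matched this layout to clusters made of racks. In their homogeneous hierarchical code, each rack is a column of the grid and is decoded by a submaster. In their comparison, grid-shaped codes are cheaper to decode, while polynomial codes finish computing earlier.

The difference in computing time is large. When both component codes have rate $1/2$, no row or column can be decoded until almost half of the workers have finished. The polynomial code needs only a quarter of them. We ask how much of this delay is forced by the grid.

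### A. Contribution

We show that, for random Reed–Solomon components of constant rate, none of it is. Unless one side of the grid is only polylogarithmic in the other, a uniformly random set of exactly $k_1k_2$ results suffices with high probability (Theorem 1). The product code then finishes at the same instant as the polynomial code (Corollary 1). The Reed–Solomon structure also keeps the decoding cost low (Theorem 2).

The proof is combinatorial. We cut the set of finished workers repeatedly along rows and columns until only single cells remain, and no cut may waste a cell. The difficulty is to satisfy all the resulting integer constraints, at every scale and for arbitrary $k_1$ and $k_2$.

The result is asymptotic, and the length from which our proof applies is far beyond practical sizes. We do not treat prescribed evaluation points or workers with unequal delay distributions.

### B. Related Work

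Irregular product codes approach the erasure capacity under row–column decoding by giving different rows different rates [5]. Under maximum-likelihood decoding, symmetry yields capacity for many code families [6], and Pfister, Sprumont and Zémor [7] recently proved a capacity theorem for tensor codes. Achieving capacity means that the overhead is $o(n_1n_2)$ symbols. The overhead in our theorem is zero.

Exact correctability is studied through maximally recoverable tensor codes [8]. Counting conditions do not characterize their correctable patterns [9], and the problem is dual to bipartite rigidity [10]. Thresholds for the rigidity of random graphs [11], [12] concern fully generic vectors, whereas a product of Reed–Solomon codes has only $n_1+n_2$ parameters. Brakensiek, Dhar and Gopi [13] asked whether such products are nevertheless maximally recoverable for generic evaluation points (see also [10]). In our range of parameters, Theorem 1 shows that they correct almost all erasure patterns of the largest possible size. It does not settle the question for all patterns.

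Several of our tools are standard. Lemma 1 is a degeneration of the kind used in multivariate interpolation [14]. Our switches follow the idea of absorption [15]. The decoder uses displacement rank [16], which was applied to bivariate interpolation in [17].

### C. Notations

We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{i\le n}1/i$. Logarithms are natural unless a base is shown. We set
$$N=n_1n_2,\qquad k=k_1k_2,\qquad n=\max(n_1,n_2),\qquad R_1=\frac{k_1}{n_1},\qquad R_2=\frac{k_2}{n_2}.$$
A *cell* $(i,j)$ lies in row $i\in[n_1]$ and column $j\in[n_2]$. An *interval* is a set of consecutive columns. For a given set $E$ of cells, $e(I,J)=|E\cap(I\times J)|$.

## II. Product-Coded Computation

### A. Coding Scheme

To compute $\mathbf A^T\mathbf B$ over a field $\mathbb F$, write $\mathbf A=[\mathbf A_0\cdots\mathbf A_{k_1-1}]$ and $\mathbf B=[\mathbf B_0\cdots\mathbf B_{k_2-1}]$. Choose points $x_1,\dots,x_{n_1},y_1,\dots,y_{n_2}\in\mathbb F$ and form
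$$\widetilde{\mathbf A}_i=\sum_{a<k_1}\mathbf A_ax_i^a,\qquad \widetilde{\mathbf B}_j=\sum_{b<k_2}\mathbf B_by_j^b .$$
Worker $i$ of group $j$ returns
$$\widetilde{\mathbf A}_i^T\widetilde{\mathbf B}_j=\sum_{a,b}\mathbf A_a^T\mathbf B_b\,x_i^ay_j^b .$$
This is the encoding of [3], [4] with Reed–Solomon components. In our scheme the submasters forward results without decoding them.

Each scalar position in the returned blocks gives one codeword, namely the values of a polynomial $f(x,y)$ with $\deg_xf<k_1$ and $\deg_yf<k_2$. A set $E$ of $k$ workers determines every such polynomial if and only if
$$\mathbf V_E=\big(x_i^ay_j^b\big)_{(i,j)\in E,\ a<k_1,\ b<k_2}$$
is invertible.

More generally, we call $E$ an *$(h,K)$-basis* if $|E|=hK$ and
$$\Delta_E=\det\big(x_i^ay_j^b\big)_{(i,j)\in E,\ a<h,\ b<K}$$
is a nonzero polynomial in the $x_i$ and $y_j$ over every field. The empty determinant is $1$.

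### B. Cutting a Pattern

**Lemma 1.** *If an $(h,K')$-basis $E'$ and an $(h,K'')$-basis $E''$ occupy disjoint sets of columns, then $E'\cup E''$ is an $(h,K'+K'')$-basis. Likewise, an $(h',K)$-basis and an $(h'',K)$-basis on disjoint sets of rows form an $(h'+h'',K)$-basis.*

*Proof.* Replace $y_j$ by $zy_j$ in the columns of $E'$, and take the Laplace expansion along the cells of $E'$. The lowest power of $z$ occurs only in the term that gives $E'$ the $hK'$ monomials with $b<K'$. Its coefficient is
$$\pm\,\Delta_{E'}\Delta_{E''}\prod_{(i,j)\in E''}y_j^{K'}\neq0 .$$
The statement for rows is symmetric. ∎

A single cell is a $(1,1)$-basis. Repeated use of Lemma 1 therefore gives:

$$\text{a set with } h \text{ nonempty rows, each of } K \text{ cells, is an } (h,K)\text{-basis.}\tag{1}$$

For example, take $(n_1,k_1)=(n_2,k_2)=(4,2)$ and let the four diagonal workers finish first. No row or column can be decoded. However, the first two cells form a $(2,1)$-basis, and so do the last two. Hence the diagonal is a $(2,2)$-basis.

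## III. Latency Analysis

### A. Main Result

**Theorem 1.** *For every $\eta\in(0,1/2]$ there are constants $\gamma$ and $n_0$ with the following property. Suppose that*
$$n\ge n_0,\qquad \min(n_1,n_2)\ge(\log n)^\gamma,\qquad R_1,R_2\in[\eta,1-\eta].$$
*Then a uniformly random set of $k_1k_2$ cells is a $(k_1,k_2)$-basis with probability at least $1-n^{-10}$.*

The conclusion cannot hold for all sets, since $k_1+1$ cells of one column are dependent. Some lower bound on the shorter side is also needed. If $n_1\le c\log n_2$ for a small $c=c(\eta)$, the random set contains an entire column with high probability.

Now let the $N$ results reach the master at independent times with a common continuous distribution. Let $T$ be the first time at which decoding is possible, and let $T_{(k)}$ be the $k$-th arrival time. The polynomial code finishes at $T_{(k)}$, and always $T\ge T_{(k)}$.

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

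1. *If the evaluation points are independent and uniform in a finite set $S\subseteq\mathbb F$, then $\Pr[T\ne T_{(k)}]\le n^{-10}+n^3/|S|$.*
2. *Over $\mathbb R$, almost every choice of points satisfies $\Pr[T\neq T_{(k)}]\le n^{-10}$. For exponential arrival times of rate $\mu$, it also satisfies*
$$0\le\mathbb E[T]-\frac{H_N-H_{N-k}}{\mu}\le\frac{n^{-10}H_N}{\mu}.$$

*Proof.* The first $k$ arrivals form a uniformly random set $E$. Since $\deg\Delta_E\le n^3$, part 1 follows from the Schwartz–Zippel lemma. Almost all real points are distinct and avoid the zeros of the finitely many nonzero $\Delta_E$. For such points $T\le T_{(N)}$. The order of arrival is independent of the sorted arrival times, and $\mathbb E[T_{(r)}]=(H_N-H_{N-r})/\mu$ in the exponential case. This gives part 2. ∎

For comparison, Hoeffding's inequality shows that, with high probability, no row or column is decodable before $(\min(R_1,R_2)-o(1))N$ workers have finished. For $R_1=R_2=1/2$ and exponential times, row–column decoding thus takes time at least $(\log2-o(1))/\mu$. Corollary 1 gives $(\log(4/3)+o(1))/\mu$, which is about $2.4$ times smaller.

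The rest of this section proves Theorem 1. We shrink the set of rows to logarithmic size while keeping $n^{1-o(1)}$ columns in each piece. Every piece then contains many columns with a single cell, and these let us finish by (1).

### B. Subdividing the Rows

By symmetry assume $n_1\le n_2=n$. Throughout, $n$ is sufficiently large in terms of $\eta$. We first let $E$ contain each cell independently with probability $p=R_1R_2$, and condition on $|E|=k$ at the end. Put
$$\theta=\frac{\eta^2}2,\quad \varepsilon=\frac1{20\log(1/\eta)},\quad \delta=\frac{\theta^2\varepsilon}4,\quad D=\Big\lceil\frac{21}{\theta^2\varepsilon}\Big\rceil,\quad \ell=\lfloor\varepsilon\log n\rfloor,$$
and $\gamma=2D$. Then $R_1\ge p+2\theta$, $\delta<0.01$, and $2^\ell\le\eta^{-\ell}\le n^{0.05}$.

**Boxes and lines.** The integers $\ell^D$ and $(\ell+1)^D$ are coprime, and $n_1$ is at least their product. So we can partition the rows into *boxes*, each identified with $[\ell]^D$ or $[\ell+1]^D$. A *line in direction $q\in[D]$* is the set of rows of a box obtained by fixing all coordinates except the $q$-th.

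A column is *overfull* on a line $L$ if it has more than $(p+\theta)|L|$ cells of $E$ in $L$. It is *bad* for a box if it is overfull on some line of the box. A direction is *safe* for the column in that box if it is overfull on no line of that direction.

**Trees.** We fix one upper tree, whose root is $[n_1]$ and whose leaves are the boxes. For each box and each direction $q$ we also fix a lower tree, whose root is the box and whose leaves are its lines in direction $q$.

In every tree, a node with $m$ rows and $u\ge2$ leaves has $g=\min(u,\lfloor m^{0.01}\rfloor)$ children, which share the leaves as evenly as possible. Their sizes differ by a factor of at most $4$. Thus each child has between $m^{0.99}/4$ and $4m/5$ rows, and it is either a leaf or has at most $m^{0.995}$ rows. Along any path from $[n_1]$ to a line,

$$\text{the number of nodes is } O(\log\log n),\qquad \sum_I|I|^{-0.1}=O(\ell^{-0.1}).\tag{2}$$

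If a node $I$ is contained in a box, let $\mathcal B(I)$ be the set of columns that are bad for that box. Otherwise let $\mathcal B(I)=\emptyset$.

**Switches.** A *split* $(I_1,\dots,I_g)$ of a node $I$ is its partition into children. For a box we also allow the trivial split with $g=1$. Given a split and a set $X$ of columns, write
$$\mathbf r(X)=\big(e(I_1,X),\dots,e(I_g,X)\big).$$
A *$(t,v)$-switch* is a pair $(X,Y)$ of disjoint column sets with $|X|=|Y|\le|I|^{0.02}$, such that $\mathbf r(X)-\mathbf r(Y)$ equals $v$ in coordinate $t$ and $0$ elsewhere.

**Lemma 2.** *With probability at least $1-n^{-17}$, the following hold.*

- **(P1)** *For every node $I$ and interval $C$, $\big|e(I,C)-p|I||C|\big|\le\sqrt{|I||C|}\,\log n$.*
- **(P2)** *For every split of a node with $m$ rows, every interval $W$ with $|W|\ge n^{0.8}$ contains a family of pairwise disjoint switches. This family has at least $|W|m^{-0.55}$ members of each kind $(t,v)$ with $t\in[g]$ and $1\le v\le m^{0.45}$.*
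- **(P3)** *Every box has at most $n^{1-2\delta}$ bad columns, and every column has a safe direction in every box.*
- **(P4)** *For every line $L$ and interval $C$ with $|C|\ge n^{0.95}$, at least $n^{0.8}$ columns of $C\setminus\mathcal B(L)$ have exactly one cell in $L$.*

*Proof.* See Appendix A. ∎

### C. Subdividing the Columns

To cut $hK$ cells along rows by Lemma 1, each part must contain a multiple of $K$ cells. This is usually false. We therefore first cut along columns into pieces with dimensions $(h,K_1),\dots,(h,K_s)$, and let the pieces divide $h$ among the parts in slightly different ways. The next lemma supplies the integers.

**Lemma 3.** *Every integer $K\ge16$ is a sum $K_1+\dots+K_s$ of $s\le32\log_2K$ positive integers, within a factor $2$ of each other, with the following property. Every integer $A$ equals $\sum_ch_cK_c$ for some integers $h_c$ with $|h_c-A/K|\le2$.*

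*Proof.* See Appendix B. ∎

The next lemma realizes such prescribed counts exactly. It also leaves a long interval in every class, so that it can be applied again.

**Lemma 4.** *Assume (P1)–(P3). Fix a split of a node $I$ with $m$ rows, and let $\mathcal B=\mathcal B(I)$. Let $J$ be a set of $P\ge n^{1-\delta}$ columns, and let $C$ be an interval with $C\setminus\mathcal B\subseteq J$ and $|C|\ge P/2$. Let $s\le50\log n$, let $\lambda_1,\dots,\lambda_s\in[\frac1{2s},\frac2s]$ sum to $1$, and let $\mathbf z_1,\dots,\mathbf z_s\in\mathbb Z^g$ satisfy*
$$\sum_c\mathbf z_c=\mathbf r(J),\qquad\|\mathbf z_c-\lambda_c\mathbf r(J)\|_\infty\le8P/s .$$
*Then every assignment of $J\cap\mathcal B$ to $s$ classes extends to a partition $J_1,\dots,J_s$ of $J$ such that, for each $c$:*

1. $\mathbf r(J_c)=\mathbf z_c$;
2. $\big||J_c|-\lambda_cP\big|\le1$;
3. *some interval $C_c$ has $C_c\setminus\mathcal B\subseteq J_c$ and $|C_c|\ge(1-3m^{-0.1})\lambda_c|C|$.*

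*Proof.* See Appendix C. ∎

The last lemma treats the pieces that remain at the lines.

**Lemma 5.** *Let $L$ be a line and $1\le h\le(1-\eta/2)|L|$. Let $r_j\in\{0,\dots,h\}$ be given for at most $n$ columns, with $\sum_jr_j=hK$ for an integer $K$, and with $r_j=1$ for at least $n^{0.8}$ columns. Let each column $j$ independently take a uniformly random $r_j$-subset of $L$. The resulting cells form an $(h,K)$-basis with probability at least $1-\exp(-n^{0.1})$.*

*Proof.* See Appendix D. ∎

### D. Proof of Theorem 1

A *piece* $(I,J,K,C)$ consists of a node $I$, a column set $J$, a positive integer $K$ dividing $e(I,J)$, and an interval $C$ with $C\setminus\mathcal B(I)\subseteq J$. Its *height* is $h=e(I,J)/K$. The piece is *solved* if $E\cap(I\times J)$ is an $(h,K)$-basis.

When $|E|=k$, we start from $([n_1],[n],k_2,[n])$ and apply the following two steps until all pieces are at lines.

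**Row step.** Suppose that $I$ has children $I_1,\dots,I_g$ in the current tree. Take $K_1,\dots,K_s$ from Lemma 3. For $0<t<g$, use that lemma to write
$$e(I_1\cup\dots\cup I_t,J)=\sum_c\hat h_{c,t}K_c .$$
Put $\hat h_{c,0}=0$, $\hat h_{c,g}=h$ and $h_{c,t}=\hat h_{c,t}-\hat h_{c,t-1}$. Then
$$\sum_th_{c,t}=h,\qquad\sum_ch_{c,t}K_c=e(I_t,J),\qquad\Big|h_{c,t}-\frac{e(I_t,J)}K\Big|\le4 .$$
Apply Lemma 4 with $\lambda_c=K_c/K$ and $\mathbf z_c=K_c(h_{c,1},\dots,h_{c,g})$, putting the columns of $J\cap\mathcal B(I)$ in the first class. The new pieces are $(I_t,J_c,K_c,C_c)$, of heights $h_{c,t}$.

Suppose that all new pieces are solved. Lemma 1 along rows makes each $E\cap(I\times J_c)$ an $(h,K_c)$-basis. Lemma 1 along columns then solves the original piece.

**Direction step.** Suppose that $I$ is a box, reached as a leaf of the upper tree. Write $K=K_1+\dots+K_D$ as evenly as possible. Apply Lemma 4 to the trivial split, with $\lambda_q=K_q/K$ and $\mathbf z_q=hK_q$. Assign each bad column to its first safe direction.

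The new piece $(I,J_q,K_q,C_q)$ continues in the lower tree of direction $q$. No column of $J_q$ is overfull on a leaf of that tree. By Lemma 1, solving the new pieces solves the original one.

In both steps, among all outcomes that extend the assignment and satisfy conclusions 1–3 of Lemma 4, we take the first in a fixed order. We abandon the branch if the step cannot be carried out. Thus the construction is defined for every $E$.

**The construction reaches the lines.** Assume (P1)–(P4). Each step multiplies $K$ by $\lambda_c\ge1/(100\log n)$, and does the same to $|J|$ up to an error of $1$. By (2) and induction, every piece satisfies
$$|J|\ge n\,e^{-O((\log\log n)^2)},\qquad K=(R_2+o(1))|J|,\qquad|C|\ge(1-o(1))|J|,\tag{3}$$
uniformly over the pieces. In particular $K\le|J|$, so $4K_c\le8|J|/s$ in a row step. Hence Lemma 4 always applies.

Consider a piece at a line $L$. By (3) and (P3), $J$ and $C$ differ in $o(|J|)$ columns. So (P1) gives $e(L,J)=(p+o(1))|L||J|$, and therefore $h=(R_1+o(1))|L|$. It follows that
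$$(p+\theta)|L|\le h\le(1-\eta/2)|L| .$$
No column of $J$ is overfull on $L$, so each has at most $h$ cells there. By (P4), at least $n^{0.8}$ have exactly one. Thus the numerical hypotheses of Lemma 5 hold.

**The lines remain random.** We no longer assume (P1)–(P4). Fix a line $L$ of direction $q$ in a box $Q$. For each column, reveal:

- its number of cells in every box;
- its number of cells on every line of $Q$ in direction $q$;
- its set of safe directions in $Q$.

These data determine $|E|$ and every step leading to $L$. They therefore determine all pieces at $L$.

Now permute the $q$-th coordinate of $Q$ in a single column. This fixes each line of direction $q$ as a set, and permutes the lines of every other direction among themselves. It preserves both the distribution of $E$ and the revealed data. Given the data, the columns are thus independent, and the cells of each in $L$ form a uniformly random subset of known size.

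There are at most $Dn$ lines, and the pieces at one line have disjoint column sets. By Lemma 5, except with probability $Dn^2\exp(-n^{0.1})$, every piece at a line that meets its numerical hypotheses is solved.

Combining this with Lemma 2 gives
$$\Pr\big[\,|E|=k\text{ and }E\text{ is not a }(k_1,k_2)\text{-basis}\,\big]\le2n^{-17}.$$
Finally, $k=pN$ is the mode of $|E|$, so $\Pr[|E|=k]\ge1/(n^2+1)$. Conditioned on this event, $E$ is uniform among sets of $k$ cells. The theorem follows. ∎

## IV. Decoding Complexity

Multiplying by a precomputed $\mathbf V_E^{-1}$ would cost $O(k_1^2k_2^2)$ operations per codeword. The Reed–Solomon structure allows a cheaper decoder.

Let $\tau\ge n_1$ bound the cost of applying a Vandermonde matrix with at most $2n_1$ rows and columns, or its transpose or inverse. Schoolbook arithmetic gives $\tau=O(n_1^2)$, and fast polynomial arithmetic gives $\tau=n_1\log^{O(1)}n_1$.

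**Theorem 2.** *Suppose that $\mathbf V_E$ is invertible, all $x_i$ are nonzero, and $|\mathbb F|\ge2k_1$. After a precomputation of $O(k^3)$ operations that depends only on $E$ and the evaluation points, each codeword is decoded with $O(k_1k_2^2+k_2\tau)$ field operations.*

*Proof.* Write $\mathbf V=\mathbf V_E$. Let $\mathbf X$ be the diagonal matrix with entry $x_i$ at cell $(i,j)$. Let $\mathbf Z$ act on coefficient vectors as multiplication by $x$ modulo $x^{k_1}$.

The vector $(\mathbf{XV}-\mathbf{VZ})f$ depends only on the $k_2$ coefficients of $f$ with $a=k_1-1$. Hence
$$\mathbf V^{-1}\mathbf X-\mathbf Z\mathbf V^{-1}=\mathbf V^{-1}(\mathbf{XV}-\mathbf{VZ})\mathbf V^{-1}=\mathbf G\mathbf U$$
for some $\mathbf G\in\mathbb F^{k\times k_2}$ and $\mathbf U\in\mathbb F^{k_2\times k}$, which we precompute. Since $\mathbf Z^{k_1}=0$, telescoping gives
$$\mathbf V^{-1}=\sum_{t=0}^{k_1-1}\mathbf Z^t\,\mathbf G\mathbf U\,\mathbf X^{-t-1}.$$

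Let $f_{ij}$ be the received values and $\mathbf u_{ij}$ the columns of $\mathbf U$. We apply this formula in three stages.

1. Compute $\mathbf s_i=\sum_{j:(i,j)\in E}f_{ij}\mathbf u_{ij}$ for all $i$, at cost $O(kk_2)$.
2. Compute $\mathbf w_t=\sum_ix_i^{-t-1}\mathbf s_i$ for $t<k_1$, at cost $O(k_2\tau)$.
3. Regard $\mathbf G$ as a $k_2\times k_2$ matrix $\mathbf G(x)$ of polynomials of degree below $k_1$. Then $f=\mathbf G(x)\sum_t\mathbf w_tx^t \bmod x^{k_1}$. Compute this product by evaluation and interpolation at $2k_1$ points, with the values of $\mathbf G(x)$ precomputed. The cost is $O(k_1k_2^2+k_2\tau)$. ∎

Table I compares the schemes under the hypotheses of Theorem 1. It charges quadratic cost for MDS decoding, as in the numerical comparison of [4], and omits precomputation.

**Table I. Comparison of coding schemes under random stragglers**

| Scheme | Workers awaited, with high probability | Coded blocks | Decoding cost |
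|---|---|---|---|
| Hierarchical [4] | at least $(R_1-o(1))N$ | $n_1+n_2$ | $O(k_1k_2^2+k_1^2)$, groups in parallel |
| Product, row–column decoding [3] | at least $(\min(R_1,R_2)-o(1))N$ | $n_1+n_2$ | $O(k_1k_2^2+k_2k_1^2)$ |
| Polynomial [2] | exactly $R_1R_2N$ | $2N$ | $O(k_1^2k_2^2)$ |
| Product, Theorems 1 and 2 | exactly $R_1R_2N$ | $n_1+n_2$ | $O(k_1k_2^2+k_2k_1^2)$ |

Polynomial codes keep two advantages. They work for every set of $k$ workers, and fast interpolation decodes them in nearly linear time. Under random stragglers, the product code matches their computing time with far fewer coded blocks.

## Appendix A: Proof of Lemma 2

There are polynomially many nodes, splits and intervals.

**(P1).** By Hoeffding's inequality, each instance fails with probability at most $2\exp(-2\log^2n)$.

**(P2).** Let $d=\lceil m^{0.02}\rceil$. Cut $W$ into packets of $d$ columns, and allot at least $|W|/(2dg)$ packets to each coordinate $t$.

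In a packet allotted to $t$, reveal the cells in the parts $I_{t'}$ with $t'\ne t$. Since $g\le m^{0.01}$ and $m\ge\ell$ is large,
$$2^d>(d+1)(dm+1)^{g-1}.$$
So two distinct subsets of the packet have equal sizes and equal counts in all these parts. Deleting their intersection leaves disjoint sets $X,Y$ with the same property and $1\le|X|=|Y|\le d/2$.

The cells in $I_t$ are still unrevealed. Thus $e(I_t,X)$ and $e(I_t,Y)$ are independent $\mathrm{Bin}(M,p)$ variables, where $M=|X||I_t|$ lies in $[m^{0.99}/4,\,dm]$. By the de Moivre–Laplace local limit theorem, each integer within $2\sqrt M$ of $pM$ has probability $\Omega(M^{-1/2})$, uniformly for $p\in[\eta^2,1-\eta]$. Summing over $e(I_t,Y)$ shows that the difference takes any given value $v\in[1,\sqrt M]$ with probability $\Omega((dm)^{-1/2})$.

The packets are independent. For $v\le m^{0.45}$, the expected number of $(t,v)$-switches is $\Omega(|W|m^{-0.54})$. This exceeds $2|W|m^{-0.55}\ge n^{0.25}$, so the Chernoff bound gives failure probability $\exp(-\Omega(n^{0.25}))$.

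**(P3).** A column is bad for a given box with probability at most $D(\ell+1)^De^{-2\theta^2\ell}\le n^{-4\delta}$. Columns are independent, so the first claim fails with superpolynomially small probability.

Suppose that a column has no safe direction. Choose an overfull line $L_q$ in each direction, and remove from each the fewer than $D$ rows that it shares with the others. The remaining sets are disjoint, and the $q$-th holds more than $(p+\theta)|L_q|-D$ cells. For fixed lines these $D$ events are independent, and each has probability at most $e^{-\theta^2\ell}$. The total probability is at most
$$(\ell+1)^{D^2}e^{-\theta^2\ell D}\le n^{-20}.$$
There are at most $n^2$ pairs of a box and a column.

**(P4).** A column has exactly one cell in $L$ with probability at least $p(1-p)^\ell\ge\eta^2n^{-0.05}$. It is then not overfull on $L$. Every other line of the box meets $L$ in at most one row, and so is overfull with conditional probability at most $e^{-\theta^2\ell}$. Thus the column is bad with conditional probability $o(1)$. The expected number of suitable columns in $C$ is at least $n^{0.89}$, and the Chernoff bound applies.

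A union bound completes the proof. ∎

## Appendix B: Proof of Lemma 3

Let $u\ge1$ be the largest integer with $8u2^u\le K$, and put $M=2^u$. Then $K<32uM$. Use the following parts:

- the $u$ special parts $M+2^i$, for $0\le i<u$;
- $v$ plain parts equal to $M$;
- one further part in $[M,2M)$.

Here $v$ and the last part are determined by requiring the sum to be $K$. All parts lie in $[M,2M)$, so $s\le32u$. Also $vM>K-(u+3)M\ge K/2$, and hence $v\ge u$.

Write $A=hK+wM+\rho$ with $h=\lfloor A/K\rfloor$ and $0\le\rho<M$. Then $0\le w\le2v$. Start with all coefficients equal to $h$, and add the $i$-th binary digit of $\rho$ to the coefficient of $M+2^i$.

If $\rho$ has $u'$ nonzero digits, the amount still missing is $(w-u')M$. Since $-v\le w-u'\le2v$, it can be supplied by adding a number from $\{-1,0,1,2\}$ to each plain coefficient. Every coefficient ends within $2$ of $A/K$. ∎

## Appendix C: Proof of Lemma 4

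If $\mathcal B\neq\emptyset$, then $m\le(\log n)^D$ and $|\mathcal B|\le Pn^{-\delta}$. In that case $|\mathcal B|$ is smaller than $P$ by more than any fixed power of $ms$. We use this whenever we neglect $\mathcal B$ below.

**An approximate partition.** Cut $C$ into intervals $W,U,C_1,\dots,C_s$. Take $|W|=|U|=\lfloor m^{-0.1}|C|\rfloor$, and take $|C_c|$ within $1$ of $\lambda_c(|C|-2|W|)$. Put $C_c\setminus\mathcal B$ in class $c$, and place $J\cap\mathcal B$ as prescribed. These columns never move, so conclusion 3 holds.

We have $|W|\ge n^{0.8}$. Take the switches in $W$ given by (P2), and discard those that meet $\mathcal B$. At least
$$N_0=Pm^{-0.65}/4\ \ge\ n^{0.3}$$
switches of each kind remain.

Call each half of a remaining switch an *item*. Every other column of $J$ outside $\mathcal B\cup U\cup\bigcup_cC_c$ is an item by itself. Send the items independently to class $c$ with probability $\lambda_c$.

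Define the centered counts
$$\tilde{\mathbf r}(X)=\mathbf r(X)-p|X|\,(|I_1|,\dots,|I_g|).$$
An item has at most $m^{0.02}$ columns. By (P1) for single columns, its centered counts are at most $m^{0.52}\log n$ in absolute value. The Hoeffding and Chernoff bounds therefore give an outcome with all of the following properties.

- The number of item columns in class $c$ is within $m^{0.02}\sqrt n\log n$ of $\lambda_c$ times their total number.
- The centered counts of the items in class $c$ are within $m^{0.52}\sqrt n\log^2n$ of $\lambda_c$ times their totals.
- For every kind $(t,v)$ and all $c\ne c'$, at least $N_0/(8s^2)$ switches $(X,Y)$ of that kind have $X$ in class $c$ and $Y$ in class $c'$.

Class $c$ now has $\lambda_c(P-|U|)$ columns, up to an error $O(|\mathcal B|+n^{0.53})=o(\lambda_c|U|)$. We can thus distribute consecutive portions of $U\setminus\mathcal B$ to obtain a partition $J_1,\dots,J_s$ that satisfies conclusion 2.

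**Its error.** Apply (P1) to the $O(s)$ intervals just used. Together with the bound for the items and conclusion 2, this gives
$$\|\mathbf r(J_c)-\lambda_c\mathbf r(J)\|_\infty=O\big(m^{0.52}\sqrt n\log^2n+m|\mathcal B|+m\big).$$
Since $m\le n$ and $P\ge n^{0.99}$, the right side is $o(m^{0.1}P/s)$. Hence the errors $\boldsymbol\xi_c=\mathbf r(J_c)-\mathbf z_c$ are integer vectors with
$$\sum_c\boldsymbol\xi_c=0,\qquad\|\boldsymbol\xi_c\|_\infty\le m^{0.1}P/s .$$

**Removing the error.** We use the matrix rounding lemma [18]: the entries of a real matrix with integer row and column sums can be rounded up or down so that all these sums are preserved.

Fix a coordinate $t$. Apply the lemma to the $s\times s$ matrix whose row $c$ has all entries equal to $\xi_{c,t}/s$. This gives integers $\phi_{cc'}$ with row sums $\xi_{c,t}$ and column sums $0$. For each pair of classes, a net transfer of $\phi_{cc'}-\phi_{c'c}$ cells from $c$ to $c'$ then cancels all errors in coordinate $t$. Each transfer has absolute value at most $3m^{0.1}P/s^2$.

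Suppose that the transfer from $c$ to $c'$ is positive. Take a $(t,v)$-switch with $X$ in class $c$ and $Y$ in class $c'$. Exchanging $X$ and $Y$ transfers exactly $v$ cells in coordinate $t$. It changes no other coordinate and no class size.

We have at least $N_0/(8s^2)$ such switches for every $v=1,\dots,\lfloor m^{0.45}\rfloor$. Their subset sums include every integer from $0$ to their total, and this total is
$$\Omega\big(N_0m^{0.9}/s^2\big)=\Omega\big(m^{0.25}P/s^2\big).$$
As $m\ge\ell$ is large, this exceeds the required transfer. Different coordinates and different pairs of classes use disjoint switches. Making all the transfers gives conclusion 1. ∎

## Appendix D: Proof of Lemma 5

Set aside the $N_1\ge n^{0.8}$ columns with $r_j=1$, and call them singletons. For each other column, let $S_j\subseteq L$ be its set of rows. Choose independently a uniformly random $h$-set $T_j$ with $S_j\subseteq T_j\subseteq L$. Given $T_j$, the set $S_j$ is a uniformly random $r_j$-subset of $T_j$.

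Group these columns by the value of $T_j$. For an $h$-set $T$ and $i,i'\in T$, the difference between the numbers of cells that group $T$ has in rows $i$ and $i'$ is
$$\sum_j\mathbf 1[T_j=T]\big(\mathbf 1[i\in S_j]-\mathbf 1[i'\in S_j]\big).$$
The terms are independent, have mean zero, and lie in $[-1,1]$. There are at most $2^{\ell+1}\le n^{0.1}$ groups. By Hoeffding's inequality, both of the following hold except with probability $\exp(-n^{0.1})$:

- all these differences are at most $n^{0.6}$ in absolute value;
- every row contains $N_1/|L|\pm n^{0.6}$ singletons.

Add singletons to each group $T$ until all rows of $T$ have as many cells as its fullest row. This uses at most $n^{0.7}$ singletons from any row, so enough are available. By (1), group $T$ is now an $(h,K_T)$-basis for some $K_T\ge0$.

The total number of cells is $hK$. So exactly $hK_0$ singletons remain, where $K_0=K-\sum_TK_T$. Each row contains $(1+o(1))hK_0/|L|\le K_0$ of them. List them row by row and deal them cyclically into $K_0$ piles. Each pile has $h$ cells in distinct rows, and is an $(h,1)$-basis by (1).

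The groups and piles occupy disjoint sets of columns. By Lemma 1, their union is an $(h,K)$-basis. ∎
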